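\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{The Price of Unknown Job Sizes in Large Scale\\ Power-of-$d$ Load Balancing with FCFS Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ FCFS servers fed by Poisson arrivals, where each job must be assigned at once to one of $d$ randomly probed servers and job sizes are i.i.d.\ with finite variance. We ask how much mean waiting time is lost, as $N\to\infty$, if job sizes are unknown. For every load below one and every $d\ge2$, we show that the worst case loss over all job size distributions is a factor of exactly $d$. If the probed servers only report their queue length, the worst case loss grows at least exponentially in $d$.

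The upper bound comes from a new policy in which each server reports one number, computed from the attained service times in its current busy period. This policy needs neither the load nor the job size distribution. Its cavity map has a unique fixed point, at which the mean waiting time is exactly $d$ times that of the least loaded policy LL($d$). For a version with periodic resets, which does use the load and the distribution, we prove the bound of a factor $d$ for the actual system as $N\to\infty$, without assuming asymptotic independence. We also show that LL($d$) is asymptotically optimal, even among policies that know the size of the incoming job, and that hyperexponential job sizes bring the loss arbitrarily close to $d$.
\end{abstract}

\section{Introduction}

A dispatcher in a large cluster can afford to contact only a few servers per job. The best known way to use $d$ such probes is the SQ($d$) policy, which selects the shortest of the probed queues \cite{mitz,vdk}. When job sizes vary a lot, a short FCFS queue may hide a long wait, and one would rather select the server with the least work left. The resulting LL($d$) policy is well understood \cite{blp12,hvh18}, but a dispatcher that assigns jobs on arrival can only run it if job sizes are known.

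Hellemans and Van Houdt \cite{hvh20} observed that a server which does not know the size of a job can still measure how long it has been serving it. They proposed several policies based on this attained service time and evaluated them numerically with the cavity method, finding large gains over SQ($d$). They considered LL($d$) to be out of reach and used as benchmark the policy LEW($d$), which minimizes the expected work left and requires the job size distribution. This leaves open how close \emph{any} policy can come to LL($d$) without job sizes. In particular, it is not clear whether the gap stays bounded when the job sizes become more variable or the load approaches one.

In this paper we determine this gap in the worst case over all job size distributions with finite variance. At every load it is a factor $d$ in the mean waiting time. The result rests on an identity. Let each server run a clock while it works, note the reading of the clock at each arrival, and wind the clock back to the last noted reading at each departure. If jobs join the probed server with the smallest clock, then at the cavity fixed point the clock is distributed as the workload under LL($d$), and the mean waiting time is $d$ times that of LL($d$).

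The exact comparisons between LL($d$) and policies without size information that we are aware of concern exponential job sizes. In that case the ratio of the mean waiting times of SQ($d$) and LL($d$) tends to $(d-1)/\log d$ as the load tends to one \cite{hvh18,hvhcrit}. Other distributions have been compared numerically \cite{hvh18,hvh20}, and policies with predicted sizes by simulation \cite{md}. With a fixed number of servers, knowing the size of the incoming job allows one to beat the least loaded rule \cite{xgs}, so it is not evident that LL($d$) is the right benchmark. For preemptive scheduling on a single server, unknown job sizes can cost a factor of order $\log(1/(1-\lambda))$ in mean response time at load $\lambda$ \cite{bkz}, whereas our factor does not depend on the load.

Our methods draw on several earlier ideas. The identity for the clock is related to the equality in distribution of the workload and the attained waiting time in a FCFS queue \cite{sengupta,sw}, and to the coding of a workload excursion by a splitting tree \cite{lambert}. Letting simulated processes drive the real ones, in order to avoid a global attractor assumption, is an idea used for restless bandits in \cite{hxcw}. The coupling in Lemma \ref{lem:coupling} is of the type described in \cite{sznitman}.

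Our contributions, for job sizes with finite variance, are the following.
\begin{enumerate}
\item We introduce the policy LAS($d$)-RW, which uses no job sizes and no system parameters, and find the unique fixed point of its cavity map. There, its mean waiting time equals $d$ times that of LL($d$).
\item We add a reset mechanism that uses the load and the job size distribution, but no job sizes. We prove that the mean waiting time of the resulting finite system is asymptotically at most $d$ times that of LL($d$). We do not prove convergence to the fixed point without resets.
\item We prove three lower bounds. No policy is asymptotically better than LL($d$). Without job sizes, the factor $d$ cannot be lowered at any load. With the probed queue lengths alone, the worst case factor is at least exponential in $d$.
\end{enumerate}

Section \ref{sec:model} contains the model and the main theorem, and Section \ref{sec:policies} the new policies. The cavity map is solved in Section \ref{sec:analysis} and finite systems are treated in Section \ref{sec:finite}. The lower bounds follow in Section \ref{sec:lower}, and Section \ref{sec:concl} lists some open problems.

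\section{Model Description}\label{sec:model}

There are $N$ non-idling FCFS servers of unit speed, all empty at time zero. Jobs arrive as a Poisson process with rate $\lambda N$, where $0<\lambda<1$. Their sizes are i.i.d.\ copies of a random variable $X>0$ with $\E[X]=1$ and $\E[X^2]<\infty$. We write $\bar F(x)=\Pb\{X>x\}$ for its complementary distribution function (ccdf). We let $X_e$ have density $\bar F$ and denote its ccdf by $\bar F_e$.

Each job comes with $d\ge2$ \emph{probes}, which are servers drawn independently and uniformly at random. The job must be assigned to a probed server on arrival and stays there. Policies may be randomized and may depend on $N$, $\lambda$ and $\bar F$. We distinguish three classes $\cQ\subset\cB\subset\cA$.
\begin{itemize}
\item A \emph{size-aware} policy (class $\cA$) may use the entire past of the system, including the probes and sizes of the incoming job and of all earlier jobs.
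\item A \emph{size-blind} policy (class $\cB$) may use all arrival times, probes, assignments and completion times observed so far, at all servers, but is not told any job size. The policies proposed in \cite{hvh20}, including LEW($d$), are size-blind.
\item A \emph{queue length} policy (class $\cQ$) selects one of the probes by a fixed randomized function of the $d$ probed queue lengths.
\end{itemize}
Let $W_j$ be the waiting time of job $j$. The mean waiting time of a policy $P$ is
\[
\E[W^{(P)}]=\limsup_{t\to\infty}\overline W_t,\qquad
\overline W_t=\frac1{\lambda Nt}\,\E\Big[\sum_{j\text{ arrives in }[0,t]}W_j\Big].
\]
We write $\OPT^N_{\mathcal C}$ for the infimum of $\E[W^{(P)}]$ over a class $\mathcal C$. The \emph{price} of the class is
\[
\kappa_{\mathcal C}(\lambda,d)=\sup_{\bar F}\ \limsup_{N\to\infty}\frac{\OPT^N_{\mathcal C}}{\OPT^N_{\cA}},
\]
where the supremum runs over all job size distributions as above.

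The limiting workload ccdf of LL($d$) is the solution $G$ of the equation
\begin{equation}\label{eq:G}
G(x)=\lambda\Big(\bar F_e(x)+\int_0^xG(x-u)^d\,\bar F(u)\,du\Big),\qquad x\ge0,
\end{equation}
see \cite[Theorem 4.1]{hvh18} and Lemma \ref{lem:G} below. We set
\[
w=\int_0^\infty G(x)^d\,dx .
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\lambda<1$.
\begin{enumerate}
\item[(a)] For every job size distribution with mean one and finite variance, $\OPT^N_{\cA}\ge w$ for all $N$, and $\E[W^{(LL(d))}]\to w$ as $N\to\infty$.
\item[(b)] For every such distribution, $\limsup_{N\to\infty}\OPT^N_{\cB}\le d\,w$.
\item[(c)] For every $\varepsilon>0$ there is a hyperexponential distribution of order two for which $\OPT^N_{\cB}\ge(d-\varepsilon)\,w$ for all $N$.
\item[(d)] There is a hyperexponential distribution of order two for which
\[
\liminf_{N\to\infty}\OPT^N_{\cQ}\ge\frac{(1-\lambda^d)^d}{4e\,\lambda^{d-1}}\,w .
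\]
\end{enumerate}
In particular,
\[
\kappa_{\cB}(\lambda,d)=d\qquad\text{and}\qquad\kappa_{\cQ}(\lambda,d)\ge\frac{(1-\lambda^d)^d}{4e\,\lambda^{d-1}} .
\]
\end{theorem}

Part (b) follows from Theorem \ref{thm:finite}. Parts (a), (c) and (d) are proved in Sections \ref{sec:aware}, \ref{sec:blind} and \ref{sec:ql}.

\section{Load Balancing Policies}\label{sec:policies}

In both policies below, a server answers each probe with a nonnegative number. The job follows the probe with the smallest answer, and a uniform choice is made among tied probes. The dispatcher keeps no state, so there may be any number of dispatchers.

\subsection{Least Attained Service with Rewind (LAS($d$)-RW)}

Each server keeps a \emph{clock} $Y$ and a stack $B$ of \emph{bookmarks}, and answers probes with $Y$. An idle server has $Y=0$ and an empty stack. The rules are:
\begin{enumerate}
\item While the server is busy, $Y$ increases at rate one.
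\item When a job joins a busy server, the current value of $Y$ is pushed on the stack.
\item When a job completes and another one is waiting, the top bookmark is removed and $Y$ is set to its value. If no job is waiting, the server becomes idle.
\end{enumerate}
The number $|B|$ of bookmarks is the number of waiting jobs. No bookmark exceeds $Y$, and the top bookmark is the largest. Jobs are served in FCFS order, although bookmarks are used in the opposite order. During the first job of a busy period $Y$ is the attained service time, as in the LAS($d$) policy of \cite{hvh20}. We assume that time is measured exactly.

\begin{example}
A job of size $10$ reaches an idle server at time $0$, and two more jobs join at times $1$ and $3$. At time $10$ the clock is wound back from $10$ to $3$. If the second job has size $2$ and nothing else arrives, the clock rises to $5$ and is then wound back to $1$.
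\end{example}

\subsection{LAS($d$)-RW with Resets (LAS($d$)-RW($T$))}\label{sec:reset}

This version uses $G$ and the distribution $\pi$ given in Theorem \ref{thm:cavity}. Like LEW($d$), it therefore depends on the job size distribution, and it also depends on $\lambda$. Time is divided into \emph{epochs} $[kT,(k+1)T)$, common to all servers.
\begin{enumerate}
\item Each server begins each epoch in \emph{drain mode}. It continues to accept and serve jobs, and answers every probe with a fresh independent sample with ccdf $G$.
\item At the first moment of the epoch at which its queue is empty, it switches to \emph{clock mode} for the rest of the epoch. It draws a state from $\pi$ and starts simulating a \emph{virtual} FCFS queue in that state. The jobs initially in the virtual queue are dummies, whose remaining sizes the server samples itself. Each job it receives from then on joins both the real and the virtual queue, with the same size. The clock and the bookmarks follow the virtual queue, and probes are answered with the clock.
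\end{enumerate}
Dummies use no real capacity, so in clock mode the real workload never exceeds the virtual workload. A job thus finishes in the real queue no later than in the virtual queue. Its size has therefore been observed by the time the simulation needs it, and the policy is size-blind.

\section{Model Analysis}\label{sec:analysis}

\subsection{The Workload under LL($d$)}

For measurable $g:[0,\infty)\to[0,1]$ define
\[
Kg(x)=\lambda\Big(\bar F_e(x)+\int_0^xg(x-u)\bar F(u)\,du\Big).
\]
The map $K$ is monotone, $Kg$ is continuous with values in $[0,\lambda]$, and \eqref{eq:G} reads $G=K(G^d)$. If $g$ is the ccdf of a random variable $S\ge0$ that is independent of $X$ and $X_e$, then
\begin{equation}\label{eq:K}
Kg(x)=\lambda\,\Pb\{S+X_e>x\}=\lambda\,\E\big[(S+X-x)^+-(S-x)^+\big].
\end{equation}
Let $G_1$ be the ccdf of the stationary workload of the M/G/1 queue with arrival rate $\lambda$. By the Pollaczek--Khinchine formula, $G_1=KG_1$ and $\int_0^\infty G_1=\lambda\E[X^2]/(2(1-\lambda))<\infty$.

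\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(i)] Let $k\in\{1,d\}$ and $b\ge0$. If $g_1,g_2$ take values in $[0,1]$ and satisfy $g_1\le K(g_1^k)$ and $g_2\ge K(g_2^k)-b$, then $g_1(x)\le g_2(x)+be^{kx}$.
\item[(ii)] Equation \eqref{eq:G} has a unique solution $G$ with values in $[0,1]$. It is a ccdf with $G(0)=\lambda$ and $G\le G_1$, and $0<w<\infty$.
\item[(iii)] Let $M$ have ccdf $G^d$ and be independent of $X$. Then $G$ is absolutely continuous and $\Pb\{M+X>x\}=G(x)^d-G'(x)/\lambda$ for almost all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $D=(g_1-g_2)^+$ satisfies $D(x)\le b+k\int_0^xD$, so (i) follows from Gronwall's inequality. This also gives uniqueness in (ii). The iterates $g_0=0$, $g_{n+1}=K(g_n^d)$ are ccdfs by \eqref{eq:K} and increase with $n$. Their limit $G$ solves \eqref{eq:G}, so it is continuous and nonincreasing with $G(0)=\lambda$. As $G\le KG$, part (i) gives $G\le G_1$, and (ii) follows. Finally, $G(x)=\lambda\Pb\{M+X_e>x\}$, and $M+X_e$ has density $\Pb\{M\le x<M+X\}$. This proves (iii).
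\end{proof}

\subsection{Description of the Cavity Map}

We use the cavity process of \cite{blp10}. Suppose that the answers to the other probes are independent with ccdf $g$, and put $g(0-)=1$. If we break ties with independent uniform labels, we see that a server which answers $y$ receives jobs at rate
\begin{equation}\label{eq:rate}
r_g(y)=\lambda d\int_0^1\big(g(y)+u\,(g(y-)-g(y))\big)^{d-1}du .
\end{equation}
Clearly $0\le r_g\le\lambda d$ and
\begin{equation}\label{eq:lip}
|r_g(y)-r_{\tilde g}(y)|\le d^2\,\|g-\tilde g\|_\infty .
\end{equation}
If $Y$ itself has ccdf $g$, the symmetry between the $d$ probes gives
\begin{equation}\label{eq:sym}
\E[r_g(Y)]=\lambda,\qquad\E\big[r_g(Y)\ind\{Y>x\}\big]=\lambda g(x)^d .
\end{equation}

Under LAS($d$)-RW the queue at the cavity is either idle or in a state $(s,a,B)$. Here $s$ is the value of the clock when the current service began and $a$ is the attained service time, so that $Y=s+a$. Given the state, the remaining size of the job in service is distributed as $X-a$ given $X>a$, and the sizes of the $|B|$ waiting jobs are independent copies of $X$. A \emph{fixed point of the cavity map} is a distribution on these states which is stationary when jobs arrive at rate $r_g(Y)$, where $g$ is the ccdf of $Y$ under that same distribution.

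We abbreviate $r=r_G$ and $R(y)=\int_0^yr(z)\,dz$. Thus
\[
r(0)=\frac{\lambda(1-\lambda^d)}{1-\lambda},\qquad r(y)=\lambda d\,G(y)^{d-1}\quad(y>0).
\]

\subsection{Obtaining the Steady State}

\begin{theorem}\label{thm:cavity}
The cavity map of LAS($d$)-RW has a unique fixed point $\pi$. Under $\pi$ the server is idle with probability $1-\lambda$. Given that it is busy, $s$ and $a$ are independent and distributed as $M$ and $X_e$, and given $(s,a)$ the bookmarks form a Poisson process with intensity $r$ on $(0,s+a)$. The clock has ccdf $G$.
\end{theorem}

\begin{proof}
\emph{Existence.} Let jobs arrive at rate $r(Y)$ and observe the server whenever a service begins. Suppose that at one such moment the clock $S$ has ccdf $G^d$ and that, given $S$, the bookmarks form a Poisson process with intensity $r$ on $(0,S)$. We show that the same holds at the next such moment.

During the service, which takes an independent time $X$, the clock runs from $S$ to $Z=S+X$ and leaves bookmarks with intensity $r$. Given $(S,X)$, the bookmarks at the end of the service therefore form a Poisson process with intensity $r$ on $(0,Z)$. The next service begins with the clock $S'$ equal to the largest bookmark. If there is none, it begins after an idle period, with $S'=0$. In both cases, given $S'$, the remaining bookmarks form a Poisson process with intensity $r$ on $(0,S')$. By Lemma \ref{lem:G}(iii), for $x\ge0$,
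\begin{align*}
\Pb\{S'>x\}&=\E\big[(1-e^{R(x)-R(Z)})\ind\{Z>x\}\big]
=\int_x^\infty\Pb\{Z>z\}\,r(z)\,e^{R(x)-R(z)}\,dz\\
&=\int_x^\infty\big(r(z)G(z)^d-d\,G(z)^{d-1}G'(z)\big)\,e^{R(x)-R(z)}\,dz\\
&=\Big[-G(z)^d\,e^{R(x)-R(z)}\Big]_{z=x}^{\infty}=G(x)^d .
\end{align*}

The cycles between consecutive service starts thus form a stationary sequence. A cycle contains an idle period with probability $\Pb\{S'=0\}=1-\lambda^d$, so its mean length is $1+(1-\lambda^d)/r(0)=1/\lambda$. By the Palm inversion formula \cite{bb}, $\lambda$ times the expected occupation measure of a cycle is a stationary distribution. A service reaches age $a$ with probability $\bar F(a)$, independently of its starting clock $s$, and the bookmarks are then Poisson with intensity $r$ on $(0,s+a)$. This stationary distribution is therefore $\pi$. Under it, $\Pb\{Y>x\}=\lambda\Pb\{M+X_e>x\}=G(x)$, so $\pi$ is a fixed point.

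\emph{Uniqueness.} Consider the stationary process of any fixed point, and let $g$ be the ccdf of its clock. By \eqref{eq:sym}, jobs arrive at rate $\lambda$ and bookmarks larger than $x$ are created at rate $\lambda g(x)^d$. By rate conservation, services begin at rate $\lambda$ and bookmarks larger than $x$ are removed at rate $\lambda g(x)^d$. Hence the clock $S$ at the start of a typical service has ccdf $g^d$. That service keeps the clock above $x$ for a time $(S+X-x)^+-(S-x)^+$, with $X$ independent of $S$. By \eqref{eq:K} we get $g=K(g^d)$, so $g=G$ and the arrival rate is $r$.

It remains to check that, with arrival rate $r$, the idle state is reached from every state, since the stationary distribution is then unique. Call a service a child of the service during which its starting bookmark was made. A busy period is the family tree of a service that starts at clock $0$. This tree is almost surely finite, as the idle state has positive probability under the stationary distribution $\pi$. Since $r$ is nonincreasing on $(0,\infty)$, the tree of a service that starts at clock $s>0$ can be obtained from it by shifting all clocks by $s$ and thinning, so it is finite too. From any state the server has to complete the current service and finitely many such trees, after which it is idle.
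\end{proof}

\begin{remark}
Under LL($d$) the workload jumps up by $X$ and then slides down until an arrival occurs, at rate $r$. The clock slides up by $X$ and then jumps down to the nearest point of a Poisson process with intensity $r$. The two processes have the same law of peaks and troughs, but the clock only uses a job size while that size is being revealed.
\end{remark}

\subsection{Obtaining Performance Measures}

\begin{theorem}\label{thm:identity}
At the fixed point $\pi$, the mean waiting time of LAS($d$)-RW equals $d\,w$.
\end{theorem}

\begin{proof}
Given $Y$, the number of waiting jobs is Poisson with mean $R(Y)$. Therefore
\[
\E|B|=\E[R(Y)]=\int_0^\infty r(y)G(y)\,dy=\lambda d\int_0^\infty G(y)^d\,dy=\lambda d\,w .
\]
The arrival rate is $\lambda$ by \eqref{eq:sym}, and Little's law gives the result.
\end{proof}

The workload $\tilde V$ of the queue at the cavity has the finite mean $\lambda\E[X_e]+\lambda d\,w$ under $\pi$. We use this below.

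\section{Finite System Accuracy}\label{sec:finite}

A unique fixed point need not describe the long run behaviour of a large finite system. The resets close this gap, because in the large system limit they make the answers have ccdf $G$ throughout each epoch, whatever the workloads at its start.

\begin{theorem}\label{thm:finite}
Let $T=T_N$ satisfy $T_N\to\infty$ and $T_N=o(\log N)$. Then the mean waiting time of LAS($d$)-RW($T_N$) in the system with $N$ servers is at most $d\,w+o(1)$ as $N\to\infty$.
\end{theorem}

We study one epoch, which we shift to $[0,T]$, and condition on the initial workloads $v_1,\dots,v_N$. As all servers start in drain mode, nothing else from the past affects the workloads and waiting times in the epoch.

Let $\hat g_t$ be the ccdf of the answer to a uniformly directed probe, given the state at time $t$. It is the average over the servers of $x\mapsto\ind\{Y_i>x\}$ for those in clock mode and of $G$ for those in drain mode. Given the state, the $d$ pairs consisting of a probe and its answer are i.i.d. Hence server $i$ receives jobs at rate $r_{\hat g_t}(Y_i)$ in clock mode. In drain mode its rate is the average of $r_{\hat g_t}(y)$ over an answer $y$ with ccdf $G$.

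We may therefore construct the epoch as follows. Independently for each server $i$, take a unit rate Poisson process $\Pi_i$ on $[0,T]\times[0,\lambda d]$ with i.i.d.\ job sizes as marks, and an initial virtual queue. The server accepts the job at a point $(t,u)$ of $\Pi_i$ if $u$ is at most its rate just before $t$.

The \emph{reference system} uses the same random input, but with $\hat g_t$ replaced by $G$ in all rates. Its servers are independent. By \eqref{eq:sym}, each of them is an M/G/1 queue with arrival rate $\lambda$ until it first empties. From then on its virtual queue is the stationary process of Theorem \ref{thm:cavity}, independent of the switching time. So at every time $t$ the answer of each reference server has ccdf $G$.

\begin{lemma}\label{lem:coupling}
For every $i$ and all initial workloads, the probability that server $i$ does not accept the same jobs in the two systems during the epoch is at most $\eta=2e^{d^2T}/\sqrt N$.
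\end{lemma}

\begin{proof}
Let $\delta_i(t)$ be the probability that server $i$ has accepted different jobs by time $t$, and let $\delta=\max_i\delta_i$. Until this happens its state is the same in both systems. If $\hat g^\circ_t$ is the analogue of $\hat g_t$ in the reference system, then $\E\|\hat g_t-\hat g^\circ_t\|_\infty\le\delta(t)$.

Take one answer from each reference server at time $t$. These $N$ answers are i.i.d.\ with ccdf $G$, and $\hat g^\circ_t$ is the conditional expectation of their empirical ccdf given the state. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, that empirical ccdf is at uniform distance more than $z$ from $G$ with probability at most $2e^{-2Nz^2}$. Integrating over $z$ and applying Jensen's inequality gives $\E\|\hat g^\circ_t-G\|_\infty\le2/\sqrt N$.

By \eqref{eq:lip}, a server that has the same state in both systems makes different decisions at a rate of at most $d^2\|\hat g_t-G\|_\infty$. Hence
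\[
\delta(t)\le d^2\int_0^t\big(\delta(s)+2/\sqrt N\big)\,ds,
\]
and Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Assume $T\ge1$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the server and the initial workloads. As $T=o(\log N)$, we have $T^2\eta\to0$. Define
\[
h(v)=\frac{v^2+cv}{1-\lambda},\qquad c=\frac{\lambda\E[X^2]}{1-\lambda}.
\]
The generator of the M/G/1 workload maps $h$ to
\begin{equation}\label{eq:gen}
-h'(v)+\lambda\,\E[h(v+X)-h(v)]=-2v,\qquad v>0 .
\end{equation}
Fix a server $i$, with real workload $V(t)$ and $V(0)=v$. Let $\Phi$ be the sum of the waiting times of the jobs it accepts in the epoch, plus $h(V(T))-h(v)$. Let $V^\circ$ and $\Phi^\circ$ be the same quantities in the reference system. We claim that
\begin{equation}\label{eq:drift}
\E[\Phi]\le\lambda d\,w\,T+o(T).
\end{equation}

Let $\Gamma=T+\sum_j(1+X_j)$, where the sum runs over all points of $\Pi_i$, and let $U=\Gamma-\E[\Gamma]$. Then $\E[\Gamma]=(1+2\lambda d)T$. The variable $U/\sqrt T$ has constant variance and converges in distribution to a normal variable with that variance, so $U^2/T$ is uniformly integrable. Consequently
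\begin{equation}\label{eq:ui}
\E[U^2\ind_E]=o(T)\quad\text{for events $E$ with }\Pb(E)=o(1).
\end{equation}

\emph{The reference server in drain mode.} Let $\tau$ be the minimum of $T$ and the first time that $V^\circ$ is zero. The jobs accepted before $\tau$ have expected total waiting time $\lambda\E\int_0^\tau V^\circ$. By \eqref{eq:gen} and Dynkin's formula, $\E[h(V^\circ(\tau))]-h(v)=-2\E\int_0^\tau V^\circ$. As $V^\circ(t)\ge v-t$, these two terms add up to at most
\[
-\E\int_0^\tau V^\circ(t)\,dt\le-\int_0^1(v-t)^+dt\le\tfrac12-v .
\]

\emph{The reference server in clock mode.} After $\tau$, real waiting times are at most virtual ones, and the virtual queue is stationary. By Theorem \ref{thm:identity}, the expected total waiting time of the jobs accepted after $\tau$ is at most $\lambda d\,w\,T$. On $\{\tau<T\}$ we have $V^\circ(T)\le\Gamma$, and $V^\circ(T)$ is also at most the virtual workload, which has the law of $\tilde V$ conditionally on this event. Since $\Gamma\le2U$ when $\Gamma>2\E[\Gamma]$,
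\[
\E\big[V^\circ(T)^2\ind\{\tau<T\}\big]\le\E\big[\min(\tilde V,2\E[\Gamma])^2\big]+4\,\E\big[U^2\ind\{U>\E[\Gamma]\}\big].
\]
The first term is $o(T)$ by dominated convergence, because $\E[\tilde V]<\infty$. The second is $o(T)$ by \eqref{eq:ui}. Thus $\E[h(V^\circ(T))-h(V^\circ(\tau))]=o(T)$, and altogether
\begin{equation}\label{eq:ref}
\E[\Phi^\circ]\le\lambda d\,w\,T-v+o(T).
\end{equation}

\emph{The actual server.} In either system the server accepts at most $\Gamma$ jobs and its workload stays within $\Gamma$ of $v$. So $|\Phi|$ and $|\Phi^\circ|$ are at most $C(v\Gamma+\Gamma^2)$, where $C$ depends only on $\lambda$ and $\E[X^2]$. By Lemma \ref{lem:coupling}, $\Phi=\Phi^\circ$ outside an event $E$ of probability at most $\eta$. The Cauchy--Schwarz inequality gives $\E[\Gamma\ind_E]=O(T\sqrt\eta)=o(1)$, and \eqref{eq:ui} gives
\[
\E[\Gamma^2\ind_E]\le2\,\E[\Gamma]^2\eta+2\,\E[U^2\ind_E]=o(T).
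\]
Hence $\E[\Phi]\le\E[\Phi^\circ]+o(1)\,v+o(T)$. For large $N$ the term $-v$ in \eqref{eq:ref} absorbs $o(1)\,v$, which proves \eqref{eq:drift}.

We now sum \eqref{eq:drift} over all servers and the first $k$ epochs. The terms $h(V(jT))$ are integrable and telescope. As the system starts empty and $h\ge0=h(0)$, we obtain $\overline W_{kT}\le d\,w+o(1)$ uniformly in $k$. Since $t\overline W_t$ is nondecreasing in $t$, the same bound holds for $\limsup_t\overline W_t$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $V_i(t)$ be the workload of server $i$, and put $b_t=\frac1{Nt}\sum_i\E[V_i(t)]$. In all three lower bounds we may assume that the policy has a finite mean waiting time. We do not need it to have a stationary regime.

\begin{lemma}\label{lem:boundary}
For fixed $N$ and any policy with a finite mean waiting time, $b_t\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
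Let $v(t)=tb_t$. With probability $N^{-d}$ all probes of a job go to server $i$, and the job then waits $V_i$. Hence $\int_0^{2t}v\le2tN^{d-1}\overline W_{2t}=O(t)$. For $s\ge t$ we have $v(s)\ge v(t)-(s-t)$, so $\int_t^{2t}v\ge\frac12v(t)\min(v(t),t)$. It follows that $v(t)=O(\sqrt t)$.
\end{proof}

\subsection{Size-Aware Policies}\label{sec:aware}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\gamma_s(x)$ be the fraction of servers with a workload above $x$ at time $s$, and set
\[
g_t(x)=\frac1t\int_0^t\E[\gamma_s(x)]\,ds,\qquad H_t(x)=\frac1t\int_0^t\E[\gamma_s(x)^d]\,ds .
\]
By Jensen's inequality, $g_t^d\le H_t\le g_t$. Let $M_j$ be the least workload among the probes of job $j$. Given the past, it has ccdf $\gamma_{s-}^d$ if the job arrives at time $s$, and it is independent of the size $X_j$. Every policy has $W_j\ge M_j$, so
\begin{equation}\label{eq:WH}
\overline W_t\ge\int_0^\infty H_t(x)\,dx,
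\end{equation}
with equality for LL($d$).

The process $(V_i-x)^+$ decreases at rate one when $V_i>x$ and jumps at arrivals. Summing over the servers gives
\[
N\int_0^t\gamma_s(x)\,ds+\sum_i(V_i(t)-x)^+=\sum_{j\text{ arrives in }[0,t]}\big((W_j+X_j-x)^+-(W_j-x)^+\big).
\]
For every value of $X_j$, the summand on the right is nondecreasing in $W_j$. We may thus bound it from below by replacing $W_j$ with $M_j$, even if the decision depends on $X_j$. Taking expectations and using \eqref{eq:K} yields
\begin{equation}\label{eq:level}
g_t\ge KH_t-b_t\ \text{ for every policy},\qquad g_t\le KH_t\ \text{ for LL($d$)}.
\end{equation}

For every policy we get $g_t\ge K(g_t^d)-b_t$, so $g_t(x)\ge G(x)-b_te^{dx}$ by Lemma \ref{lem:G}(i). Lemma \ref{lem:boundary}, \eqref{eq:WH} and Fatou's lemma now show that the mean waiting time is at least $w$.

For LL($d$) we get $g_t\le Kg_t$, so $H_t\le g_t\le G_1$ for all $t$ and $N$. In particular its mean waiting time is finite. We use the following result of \cite[Theorem 2.2]{blp12}, in the form given in \cite[Section 2 and Theorem 3.3]{hvh18}. Under LL($d$) the workloads are positive Harris recurrent, and the stationary law of any fixed number of them converges in total variation, as $N\to\infty$, to a product of identical marginals.

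Let $g$ be the ccdf of this marginal. If we let first $t$ and then $N$ tend to infinity, $g_t\to g$ and $H_t\to g^d$ pointwise, because the probes are distinct with probability tending to one. By \eqref{eq:level} and Lemma \ref{lem:boundary}, $g=K(g^d)$, so $g=G$. As $G_1$ is integrable, dominated convergence in the equality \eqref{eq:WH} gives $\E[W^{(LL(d))}]\to w$.
\end{proof}

\subsection{Job Size Distribution}\label{sec:hexp}

The remaining bounds use hyperexponential distributions of order two, as in the experiments of \cite{hvh20}. A job is \emph{long} with probability $p$ and \emph{short} otherwise. Its size is exponential with mean $m$ in the first case and $m_0$ in the second. If $f\in(0,1)$ is the fraction of the load offered by short jobs, then
\[
pm=1-f,\qquad(1-p)m_0=f,\qquad\bar F_e(x)=fe^{-x/m_0}+(1-f)e^{-x/m}.
\]
We take $p\le1-f$, so that $m_0\le1\le m$. We need two upper bounds on $w$. For $0<\rho<1$ let
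\[
I(\rho)=\int_0^\rho\frac{z^{d-1}}{1-\rho z^{d-1}}\,dz .
\]

\begin{lemma}\label{lem:w}
For these job sizes,
\[
w\le m\,I(\lambda)\qquad\text{and}\qquad w\le\frac{\lambda^d}{d\,(1-\lambda^d)^d}\big(1+(1-f)m^{1/d}\big)^d .
\]
\end{lemma}

\begin{proof}
The variable $X_e$ is stochastically smaller than an exponential variable with mean $m$. By \eqref{eq:K} and induction, replacing $X_e$ by this exponential variable increases all iterates in the proof of Lemma \ref{lem:G}. The new limit $J\ge G$ solves $mJ'=\lambda J^d-J$ with $J(0)=\lambda$. The substitution $z=J(x)$ gives $\int_0^\infty J^d=mI(\lambda)$.

For the second bound we use the norm of $L^d[0,\infty)$, for which $w=\|G\|_d^d$. Since $\int_0^\infty\bar F=1$ and $G\le\lambda$, Young's inequality applied to \eqref{eq:G} yields
\[
\|G\|_d\le\lambda\|\bar F_e\|_d+\lambda\|G^d\|_d\le\lambda\|\bar F_e\|_d+\lambda^d\|G\|_d .
\]
It remains to note that $\|\bar F_e\|_d\le d^{-1/d}\big(1+(1-f)m^{1/d}\big)$.
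\end{proof}

Under a size-blind policy, condition on all that has been observed up to and including an assignment, and also on the types of the jobs that have entered service. The remaining size of a long job in service is then exponential with mean $m$. The types and sizes of the waiting jobs are i.i.d.\ with their original law, as no observation depends on them. We use both facts below.

\subsection{Size-Blind Policies}\label{sec:blind}

\begin{proposition}\label{prop:blind}
Let the job sizes be as in Section \ref{sec:hexp} and put $\rho=\lambda(1-f)$. For every $N$ and every size-blind policy $P$,
\[
\E[W^{(P)}]\ge d\,m\,I(\rho)-\frac1{\lambda(1-\rho)} .
\]
\end{proposition}

\begin{proof}
Stop the arrivals at time $t$ and let the system empty. Under FCFS this does not change $\overline W_t$. Call a server \emph{$k$-blocked} if it is serving a long job and holds at least $k$ jobs. Let $Ntq_k$ be the expected total time that servers are $k$-blocked. Then
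\begin{equation}\label{eq:q}
\rho=q_1\ge q_2\ge\cdots,\qquad\sum_{k\ge2}q_k\le\lambda\overline W_t .
\end{equation}
For $k\ge1$ define
\[
u_k=p\sum_{j>k}(1-p)^{j-k-1}q_j .
\]

Fix $k\ge1$ and number the positions in each queue, starting from $1$ for the job in service. Pay a job at rate $(1-p)^{j-k-1}$ whenever it is in a position $j>k$ and its server is serving a long job. The expected total payment is $Ntu_k/p$.

Consider a job that joins a $k$-blocked server holding $n\ge k$ jobs. It spends a mean time $m$ in position $n+1$. In each of the positions $n,\dots,k+1$ it then stays for the whole service of a job that was waiting when it arrived, and that job is long with probability $p$. Its expected payment is therefore
\[
m(1-p)^{n-k}+pm\sum_{j=k+1}^n(1-p)^{j-k-1}=m,
\]
whatever the value of $n$.

A job must join a $k$-blocked server if all its probes are $k$-blocked. The time after $t$ contributes at most $b_t$ to $q_k$. By Jensen's inequality, the expected number of jobs that join a $k$-blocked server is thus at least $\lambda Nt\,((q_k-b_t)^+)^d$. Since $\lambda pm=\rho$, we find
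\[
u_k\ge\rho\,\big((q_k-b_t)^+\big)^d .
\]

Let $t\to\infty$ along a sequence for which every $q_k$ converges, and keep the same notation for the limits. By Lemma \ref{lem:boundary}, \eqref{eq:q} and Fatou's lemma,
\begin{equation}\label{eq:uq}
u_k\ge\rho\,q_k^d,\qquad\sum_{k\ge2}q_k\le\lambda\,\E[W^{(P)}].
\end{equation}
In particular $u_1\ge\rho^{d+1}$ and $q_k\to0$. The definition of $u_k$ gives $u_k\le q_k\le\rho$ and, for $k\ge2$,
\[
u_{k-1}-u_k=p\,(q_k-u_k)\in[0,p].
\]
From \eqref{eq:uq} we have $u_k\ge\rho^{1/d}u_k^{1-1/d}q_k$, so that
\[
p\,q_k\ge(u_{k-1}-u_k)\,\varphi(u_k),\qquad\text{where }\varphi(u)=\frac1{1-\rho^{1/d}u^{1-1/d}} .
\]
On $[0,\rho]$ the function $\varphi$ increases from $1$ to $1/(1-\rho)$. Summing over $k\ge2$ produces a lower Riemann sum for $\varphi$ on $(0,u_1]$ with mesh at most $p$. Hence
\[
p\sum_{k\ge2}q_k\ge\int_0^{\rho^{d+1}}\varphi(u)\,du-\frac p{1-\rho}=\rho\,d\,I(\rho)-\frac p{1-\rho},
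\]
where we substituted $u=\rho z^d$. Dividing by $p\lambda$ and using \eqref{eq:uq} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Proposition \ref{prop:blind} and Lemma \ref{lem:w} show that, for all $N$,
\[
\frac{\OPT^N_{\cB}}w\ge d\,\frac{I(\lambda(1-f))}{I(\lambda)}-\frac1{m\,\lambda(1-\lambda)I(\lambda)} .
\]
As $I$ is continuous, the first term exceeds $d-\varepsilon/2$ for some $f>0$. For this $f$, choose $p$ so small that $m=(1-f)/p$ makes the second term less than $\varepsilon/2$.
\end{proof}

\subsection{Queue Length Policies}\label{sec:ql}

A queue length policy cannot tell a lone long job from a lone short job. It therefore places jobs behind long jobs even if it is very rare for all $d$ probes to meet one.

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
Let $\theta=\lambda/d$ and take $1-f=\theta$ and $m=\lambda^{-d}$. Lemma \ref{lem:w} gives
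\begin{equation}\label{eq:wsmall}
w\le\frac{e\,\lambda^d}{d\,(1-\lambda^d)^d}.
\end{equation}
At time $s$, let $x_s$ be the fraction of servers with exactly one job, and $y_s$ the fraction whose only job is long. If all probes report queue length one, the job joins a uniformly chosen server of that length. So it joins a lone long job with probability at least $y_sx_s^{d-1}$, and
\begin{equation}\label{eq:xy}
\overline W_t\ge\frac mt\int_0^t\E[y_sx_s^{d-1}]\,ds .
\end{equation}

Let $N\omega_s$ be the number of waiting jobs. Let $N\alpha_s$ be the number of jobs that would be present if no job ever had to wait, and $N\beta_s$ the number of long jobs among them. All these jobs are present in the actual system. At most $2N\omega_s$ jobs are at servers with two or more jobs, so $x_s\ge\alpha_s-2\omega_s$ and $y_s\ge\beta_s-2\omega_s$. A product of numbers in $[0,1]$ is nondecreasing and $1$-Lipschitz in each factor. Therefore
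\[
y_sx_s^{d-1}\ge\psi(\omega_s)-|\beta_s-\lambda\theta|-(d-1)|\alpha_s-\lambda|,\qquad
\psi(\omega)=(\lambda\theta-2\omega)^+\big((\lambda-2\omega)^+\big)^{d-1}.
\]
The variables $N\alpha_s$ and $N\beta_s$ are occupancies of M/G/$\infty$ queues. They are Poisson, with means tending to $N\lambda$ and $N\lambda\theta$. The two error terms thus have total expectation at most $d/\sqrt N+o(1)$ as $s\to\infty$.

The function $\psi$ is convex and nonincreasing, and $\frac1t\int_0^t\E[\omega_s]\,ds\le\lambda\overline W_t$. By Jensen's inequality and $m\lambda^d=1$, \eqref{eq:xy} becomes
\[
\overline W_t\ge(\theta-2\overline W_t)^+\big((1-2\overline W_t)^+\big)^{d-1}-\frac{md}{\sqrt N}-o(1)\qquad(t\to\infty).
\]
If $\overline W_t\le\theta/4$, the first term on the right is at least $\frac\theta2(1-\frac\theta2)^{d-1}\ge\theta/4$. In all cases the mean waiting time is therefore at least $\theta/4-md/\sqrt N$. Thus $\liminf_N\OPT^N_{\cQ}\ge\lambda/(4d)$, and comparison with \eqref{eq:wsmall} finishes the proof.
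\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For large systems of FCFS servers with $d$ probes per job and job sizes of finite variance, unknown job sizes cost a factor $d$ in mean waiting time in the worst case, at every load. This also quantifies the value of the time measurements proposed in \cite{hvh20}. A dispatcher that sees only the probed queue lengths can lose a factor that is exponential in $d$, and that is unbounded for fixed $d$ as the load tends to zero. One number per probe, computed from service times, is enough to bring the loss down to $d$, and the complete observable history of all servers does not improve the worst case further.

The guarantee is a worst case one. For exponential job sizes and loads close to one, for instance, SQ($d$) loses a factor of about $(d-1)/\log d<d$ and is thus better than the fixed point of LAS($d$)-RW. It would be useful to have a simple policy that keeps the factor $d$ and is never worse than SQ($d$).

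Two further questions remain. We have not shown that the stationary distribution of LAS($d$)-RW without resets concentrates on its fixed point, and conditions for this would give a finite system guarantee for a policy without parameters. Also, the clock depends on the whole current busy period. We do not know whether the factor $d$ can be reached using only the queue length and the attained service time of the job in service.

\begin{thebibliography}{99}

\bibitem{bb} F.~Baccelli and P.~Br\'emaud. \emph{Elements of Queueing Theory}, 2nd edition. Springer, 2003.

\bibitem{bkz} N.~Bansal, B.~Kamphorst and B.~Zwart. Achievable performance of blind policies in heavy traffic. \emph{Mathematics of Operations Research} 43(3), 2018. arXiv:1512.07771.

\bibitem{blp10} M.~Bramson, Y.~Lu and B.~Prabhakar. Randomized load balancing with general service time distributions. In \emph{Proc.\ ACM SIGMETRICS}, 2010.

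\bibitem{blp12} M.~Bramson, Y.~Lu and B.~Prabhakar. Asymptotic independence of queues under randomized load balancing. \emph{Queueing Systems} 71(3), 2012.

\bibitem{hvh18} T.~Hellemans and B.~Van Houdt. On the power-of-$d$-choices with least loaded server selection. \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 2(2), 2018. arXiv:1802.05420.

\bibitem{hvhcrit} T.~Hellemans and B.~Van Houdt. Mean waiting time in large-scale and critically loaded power of $d$ load balancing systems. arXiv:2004.00876, 2020.

\bibitem{hvh20} T.~Hellemans and B.~Van Houdt. Improved load balancing in large scale systems using attained service time reporting. arXiv:2011.08250, 2020.

\bibitem{hxcw} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. In \emph{Advances in Neural Information Processing Systems} 36, 2023.

\bibitem{lambert} A.~Lambert. The contour of splitting trees is a L\'evy process. \emph{Annals of Probability} 38(1), 2010.

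\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18(3), 1990.

\bibitem{mitz} M.~Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Transactions on Parallel and Distributed Systems} 12(10), 2001.

\bibitem{md} M.~Mitzenmacher and M.~Dell'Amico. The supermarket model with known and predicted service times. arXiv:1905.12155, 2019.

\bibitem{sw} H.~Sakasegawa and R.~W.~Wolff. The equality of the virtual delay and attained waiting time distributions. \emph{Advances in Applied Probability} 22(1), 1990.

\bibitem{sengupta} B.~Sengupta. An invariance relationship for the G/G/1 queue. \emph{Advances in Applied Probability} 21(4), 1989.

\bibitem{sznitman} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464. Springer, 1991.

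\bibitem{vdk} N.~D.~Vvedenskaya, R.~L.~Dobrushin and F.~I.~Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Problems of Information Transmission} 32(1), 1996.

\bibitem{xgs} R.~Xie, I.~Grosof and Z.~Scully. Heavy-traffic optimal size- and state-aware dispatching. \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 8(1), 2024. arXiv:2312.16377.

\end{thebibliography}

\end{document}
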